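\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{rem}[prop]{Remark}
\newtheorem{ex}[prop]{Example}
\newtheorem{nt}[prop]{Notation}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\md}{\,{\rm d}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}

\title{Optimal Capital Injections under a Negative Long-Term Yield:\\ Travelling Waves and Bramson's Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study an insurer who minimises the expected discounted capital injections up to a horizon $T$. The surplus is a non-lattice spectrally negative L\'evy process with light-tailed claims. The interest rate may take either sign and is driven by an independent Markov process satisfying ergodicity and moment conditions. If the long-term yield is negative and an associated exponent $\theta$ exists, the behaviour for large $T$ is decided by the sign of an explicit speed $c$. For $c\le0$ the value function and the optimal barrier stay bounded. For $c>0$ every strategy has infinite cost on the infinite horizon, and the marginal value of capital converges to a travelling wave centred at $cT-\frac3{2\theta}\log T$. For irreducible finite Markov-switching rates and recurrent scalar diffusions, including the Vasicek model, we then identify a non-empty set of states in which both the optimal barrier and the value function equal $cT-\frac3{2\theta}\log T+\text{const}+o(1)$. In all other states, borderline ones excepted, the barrier stays bounded.

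\medskip\noindent{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 60G40, 91G05, 35C07
\end{abstract}

\section{Introduction}
The deposit facility rate of the European Central Bank was negative from June 2014 until July 2022. Negative rates were not confined to short maturities: in August 2019 even the 30-year German government bond had a negative yield. If the long end of the yield curve lies below zero, a payment becomes more expensive the further it is postponed. An insurer with a positive safety loading is unlikely to need fresh capital in the distant future, but that unlikely event now carries an exponentially large weight. Which effect wins, and how much capital should be raised today?

Discounted capital injections have been studied by Dickson and Waters \cite{dw} and Eisenberg and Schmidli \cite{es}, among others. For problems which also involve dividends, see Noba \cite{noba} on Markov additive models, and Ferrari and Schuhmann \cite{fs} and Xu et al.\ \cite{xxz} on finite horizons. Our starting point is Eisenberg and Kr\"uhner \cite{ek}. They consider a Brownian surplus and a rate switching between a non-positive and a positive value. They show that the optimal barrier can be strictly positive and approximate it by a recursion. Their standing assumption is equivalent to a positive long-term yield, so in their setting the negative rates never prevail in the long run.

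In this paper we treat a negative long-term yield $\rho$. To describe the outcome, let the surplus be a Brownian motion with drift $\mu>0$ and volatility $\sigma$, and let the rate be an independent irreducible finite Markov chain or Vasicek process. As long as $\rho\ge-\mu^2/(2\sigma^2)$, the optimal barrier $b(T,\eta)$ for the horizon $T$ and the state $\eta$ is bounded in $T$. Below this threshold we prove
\[
b(T,\eta)=\big(\sigma\sqrt{2|\rho|}-\mu\big)T-\frac{3\sigma}{2\sqrt{2|\rho|}}\log T+\beta(\eta)+o(1)
\]
for all $\eta$ in a non-empty set which depends on the interest rate model alone. Thus, the two divergent terms depend on the interest rate only through $\rho$. Theorem \ref{t:barrier} gives this expansion for light-tailed L\'evy surplus processes. It rests on Theorem \ref{t:wave}, which shows, under the assumptions (A1)--(A3) below, that the marginal value of capital converges to a travelling wave. The constant $\beta(\eta)$ is characterised but not given in closed form. Heavy-tailed claims and dependence between surplus and rate are not covered.

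The logarithmic term is the one found by Bramson \cite{br} for the Fisher--KPP equation. For branching random walks see A\"id\'ekon \cite{aid} and Bramson et al.\ \cite{bdz}, for nonlocal diffusion Graham \cite{gr}, and for branching L\'evy processes with finitely many types Liang et al.\ \cite{lrsy}. The closest result to ours is due to Berestycki, Penington and Tough \cite{bpt}. They prove Bramson's asymptotics, under sharp conditions on the initial data, for a free boundary problem for $\partial_tu=\frac12\partial_{xx}u+u$. That problem has an optimal stopping representation by Ekstr\"om and Janson \cite{ej}. Apart from the solvency constraint, it corresponds to our model with a Brownian surplus and a constant negative rate. Here the motion may jump, and the growth rate is random, changes sign and may be unbounded.

From \cite{br,aid,bdz} we borrow the use of logarithmic boundaries and the plan of first finding the tail ahead of the front. In place of their particle counts and comparison arguments, we use a stopping rule for the upper bound and a martingale lying below the cost process for the lower bound. The latter is in the spirit of the duality of Davis and Karatzas \cite{dk}.

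Section 2 introduces the model and settles the bounded case. In Section 3 we derive the tail estimate, the travelling wave and the expansion of the barrier. Random walk estimates are collected in the appendix.

\section{Model Setup}
The surplus is $X_t=x+L_t$, where $L$ is a L\'evy process without upward jumps. We assume that $L$ is non-lattice, i.e.\ $|\E[e^{isL_1}]|<1$ for $s\ne0$, and that
\[
\kappa(\vartheta):=\log\E[e^{-\vartheta L_1}]
\]
is finite for some $\vartheta>0$. The interest rate is $r_t=\delta(J_t)$. Here $J$ is a conservative Hunt process on a locally compact separable metric space $\mathcal S$, independent of $L$, and $\delta:\mathcal S\to\R$ is continuous. We write $D_t:=\exp(-\int_0^tr_s\md s)$. The index $\eta$ indicates $J_0=\eta$, and $\mathcal F$ is the augmented filtration of $(L,J)$. Throughout we assume:
\begin{itemize}
\item[(A1)] $\E_\eta[\sup_{t\le T}D_t]<\infty$ for all $T,\eta$. There are $\rho\in\R$ and a continuous $h>0$ such that $M_t:=e^{\rho t}D_th(J_t)/h(J_0)$ is a martingale under every $\PP_\eta$.
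\end{itemize}
This is the factorisation of Hansen and Scheinkman \cite{hs}. Let $\hat\PP_\eta$ have density $M_t$ on $\mathcal F_t$, and put
\[
G_t:=\frac1{h(J_t)},\qquad K(\eta):=\sup_{t\ge0}\hat\E_\eta[G_t]=\sup_{t\ge0}\frac{e^{\rho t}\E_\eta[D_t]}{h(\eta)}\;.
\]
\begin{itemize}
\item[(A2)] There are a probability measure $\pi$ and $p>0$ such that, for every $\eta$, the $\hat\PP_\eta$-law of $J_t$ tends to $\pi$ in total variation and
\[
\sup_{t\ge0}\hat\E_\eta\Big[K(J_t)^{1+p}+\sup_{t\le s\le t+1}h(J_s)^p\Big]<\infty\;.
\]
\end{itemize}
Since $1/h\le K$, the quantity $e^{\rho t}\E_\eta[D_t]$ has a finite positive limit. Hence, $\rho$ is the long-term yield.

\begin{rem}
Both conditions hold for an irreducible finite Markov chain, by the Perron--Frobenius theorem. They also hold in the Vasicek model $\md r_t=\alpha(\bar r-r_t)\md t+\nu\md W_t$ with $\alpha,\nu>0$. There $J=r$, $h(\eta)=e^{-\eta/\alpha}$ and $\rho=\bar r-\nu^2/(2\alpha^2)$. Under $\hat\PP$ the rate is again an ergodic Ornstein--Uhlenbeck process, so $K(\eta)\le C(1+e^{\eta/\alpha})$, and the moment bounds follow from Gaussian tails.
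\end{rem}

A strategy $Y$ is admissible if it is adapted, right-continuous and non-decreasing with $Y_{0-}=0$ and $X+Y\ge0$. For $x\ge0$ the value function is
\[
V(T,x,\eta):=\inf_Y\E_\eta\Big[\int_{[0,T]}D_t\md Y_t\Big]\;.
\]

\begin{nt}
For $x\in\R$ let $\zeta_x:=\inf\{t\ge0:x+L_t<0\}$ and
\[
u(T,x,\eta):=\inf_{\tau\le\zeta_x}\E_\eta[D_\tau;\tau\le T],\qquad b(T,\eta):=\sup\{x:u(T,x,\eta)=1\},
\]
where $\tau$ runs over stopping times. As in \cite{ek}, $Y^0_t:=\sup_{s\le t}(-X_s)^+$ is called the minimal-amount strategy and $V^0$ denotes its cost.
\end{nt}

Clearly, $0\le u\le1$, and $u$ is non-decreasing in $T$ and non-increasing in $x$. It is the value of stopping on $[0,T]$ the cost process $D_{t\wedge\zeta_x}\one_{\{t<T\text{ or }\zeta_x\le T\}}$. This process has an integrable supremum and is continuous except for a downward jump at $T$.

For such costs we use the following standard facts, see El Karoui \cite[Ch.~II]{elk}. The discounted value function along the state process is the largest right-continuous submartingale below the cost. The first time the two agree is optimal, and up to that time the submartingale is a martingale. In our case the submartingale is $D_tu(T-t,X_t,J_t)$, stopped at $\zeta_x$ with the value $D_{\zeta_x}$. The optimal time is
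\[
\tau^x:=\inf\{t<T:u(T-t,x+L_t,J_t)=1\}\wedge\zeta_x\;,
\]
and for $0\le k<T$ we have
\begin{equation}\label{e:dpp}
u(T,x,\eta)=\inf_{\tau\le\zeta_x}\E_\eta\big[D_\tau\one_{\{\tau<k\}}+D_ku(T-k,X_k,J_k)\one_{\{\tau\ge k\}}\big]\;.
\end{equation}
The next statement identifies $u$ as the marginal value of capital. The argument is classical, compare Baldursson and Karatzas \cite{bk}.

\begin{prop}\label{p:layers}
We have $V(T,x,\eta)=\int_x^\infty u(T,z,\eta)\md z$. An optimal strategy is given on $[0,T)$ by the right-continuous version of $\sup_{s\le t}(b(T-s,J_s)-X_s)^+$.
\end{prop}
\begin{proof}
For admissible $Y$ and $z\ge x$, the time $\tau_z:=\inf\{t:Y_t>z-x\}$ satisfies $\tau_z\le\zeta_z$, and $\int_{[0,T]}D\md Y=\int_x^\infty D_{\tau_z}\one_{\{\tau_z\le T\}}\md z$. This proves ``$\ge$''.

Conversely, let $Y^*_t$ be the Lebesgue measure of $\{z>x:\tau^z\le t\}$. Its cost is $\int_x^\infty u\md z\le V^0<\infty$, and it is admissible because $\tau^z\le\zeta_z$. For $t<T$, the inequality $z<\sup_{s\le t}(b(T-s,J_s)-L_s)$ implies $\tau^z\le t$, and the opposite strict inequality implies $\tau^z\ge t$. So $Y^*$ has the stated form.
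\end{proof}

\begin{prop}\label{p:bounded}
Assume that $\kappa(\vartheta)\le\rho$ for some $\vartheta>0$. Then, for all $T$,
\[
V^0(T,x,\eta)\le\frac{h(\eta)K(\eta)}\vartheta e^{-\vartheta x}\quad\text{and}\quad b(T,\eta)\le\frac1\vartheta\log\big(h(\eta)K(\eta)\big)\;.
\]
\end{prop}
\begin{proof}
The process $e^{-\vartheta L_t-\rho t}$ is a supermartingale. By independence,
\[
u(T,z,\eta)\le\E_\eta[D_{\zeta_z};\zeta_z\le T]\le h(\eta)K(\eta)\E[e^{-\rho\zeta_z};\zeta_z\le T]\le h(\eta)K(\eta)e^{-\vartheta z}.
\]
This bounds $b$, and the second expression integrates to $V^0$ over $z>x$.
\end{proof}

\section{The Value Function and the Optimal Barrier for Long Horizons}
In addition to (A1) and (A2), we impose for the rest of the paper the following

\medskip\noindent{\bf Assumption (A3):} There is $\theta>0$ such that $\kappa$ is finite near $\theta$,
\[
\theta\kappa'(\theta)-\kappa(\theta)=-\rho\qquad\text{and}\qquad c:=\kappa'(\theta)>0\;.
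\]
By strict convexity of $\kappa$ this forces $\rho<0$. If such a $\theta$ exists but $c\le0$, then $\kappa(\theta)\le\rho$ and Proposition \ref{p:bounded} applies. Define
\[
m(T):=cT-\frac3{2\theta}\log T,\qquad S_t:=L_t+ct\;,
\]
and let $\Q_\eta$ have density $M_te^{-\theta L_t-\kappa(\theta)t}$ on $\mathcal F_t$. Under $\Q_\eta$ the processes $S$ and $J$ are independent, and $J$ has the same law as under $\hat\PP_\eta$. Moreover, $S$ is a centred non-lattice L\'evy process with exponential moments near zero. For a bounded stopping time $\tau$ and an $\mathcal F_\tau$-measurable $\xi\ge0$,
\begin{equation}\label{e:tilt}
\E_\eta[D_\tau\xi]=h(\eta)\,\EQ_\eta[e^{\theta S_\tau}G_\tau\xi]\;.
\end{equation}
If $\tau$ depends only on $S$, then $\EQ_\eta[G_\tau\mid S]\le K(\eta)$. Constants $C$ depend only on the model, and further dependence is shown by an index.

\subsection{The marginal value ahead of the front}
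We first study the function
\[
w_T(y,\eta):=e^{\theta y}u(T,m(T)+y,\eta)/h(\eta)
\]
for large $y$. To this end we split off a final period of length $\ell$.

\begin{nt}\label{n:events}
Fix $N\ge2$ with $\theta N\ge24$ and $\min\{p\theta N/2-1,\theta N/4\}\ge3(1+p)/p$. For integers $T\ge8$ and $1\le\ell\le T/2$ put
\begin{gather*}
n:=T-\ell,\qquad a:=\tfrac3{2\theta}\log T,\qquad Z_t:=y+S_t,\qquad g(t):=N\log(2+t),\\
f(t):=(a-g(T-t))^+,\qquad d(t):=\ell+\min\{t,n-t\}\;.
\end{gather*}
Note that $a\le g(T/4)$. With $k$ running over integers and $t$ over reals in $[0,n]$, let
\begin{align*}
\Gamma^-&:=\{Z_k\ge f(k)\text{ for all }k\},\qquad \Gamma^0:=\{Z_k\ge a\one_{\{k>n/2\}}\text{ for all }k\},\\
\Gamma^+&:=\{Z_t\ge a\one_{\{t>n/2\}}+g(d(t))\text{ for all }t\}\;.
\end{align*}
The oscillation of $S$ on $[k,k+1]$ is denoted by $\omega_k$. It has all moments under $\Q$.
\end{nt}

For the initial surplus $m(T)+y$ we have $X_t=Z_t-a+c(T-t)$. Write $\zeta$ for the ruin time and $v_\ell(z,\eta):=e^{\theta z}u(\ell,c\ell+z,\eta)/h(\eta)$. Then \eqref{e:dpp} and \eqref{e:tilt} give
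\begin{equation}\label{e:w}
w_T(y,\eta)=\inf_{\tau\le\zeta}\EQ_\eta\big[e^{\theta Z_\tau}G_\tau\one_{\{\tau<n\}}+T^{3/2}v_\ell(Z_n-a,J_n)\one_{\{\tau\ge n\}}\big]\;.
\end{equation}
With $\hat R$ from Lemma \ref{l:flat}, define $\bar v_\ell(z):=\int v_\ell(z,\eta)\pi(\md\eta)$ and $A_\ell:=\int_0^\infty\bar v_\ell(z)\hat R(z)\md z$.

\begin{lem}\label{l:final}
There are $\eps_0>0$ and functions $\varphi_\ell(z)\le\min\{1,C\ell^{-1/2},e^{-\eps_0(z-\ell/2)}\}$ such that
\begin{itemize}
\item[(a)] $\EQ_\eta[v_\ell(z,J_t)]\le K(\eta)\varphi_\ell(z)$ for all $t\ge0$;
\item[(b)] $|\EQ_\eta[v_\ell(z,J_t)]-\bar v_\ell(z)|\le o(1)\varphi_\ell(z)$ as $t\to\infty$, uniformly in $z$;
\item[(c)] $\displaystyle\Sigma_\ell:=g(\ell)^3\sum_{j\ge-g(\ell)-1}(1+j^+)^{3/4}\sup_{[j,j+1]}\bar v_\ell\le Cg(\ell)^3\ell^{-1/16}(1+A_\ell)$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\gamma:=\zeta_{c\ell+z}$ and $\varphi_\ell(z):=\EQ[e^{\theta(z+S_\gamma)};\gamma\le\ell]$. On $\{\gamma\le\ell\}$ we have $z+S_\gamma\le-c(\ell-\gamma)\le0$. Hence $\varphi_\ell(z)\le\Q(\inf_{t\le\ell}S_t\le-z)$, and Doob's inequality gives the exponential bound.

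On $\{k\le\gamma\le k+1\}$ with $k<\ell$ we have
\[
z+S_k-\omega_k\le z+S_\gamma\le\min\{-c(\ell-k-1),\,z+S_k+\omega_k\}\;.
\]
The variable $S_k$ is independent of $\omega_k$ and gives mass at most $C(1+k)^{-1/2}$ to any unit interval. So this event contributes at most $C(1+k)^{-1/2}e^{-\theta c(\ell-k-1)}$. Summing over $k$ yields $\varphi_\ell\le C\ell^{-1/2}$.

Waiting until ruin shows $v_\ell(z,\eta)\le\EQ_\eta[e^{\theta(z+S_\gamma)}G_\gamma;\gamma\le\ell]$. Now (a) follows from the Markov property of $J$. In particular $v_\ell(z,\cdot)\le\varphi_\ell(z)K$, and (A2) gives (b) as well as $\bar v_\ell\le C\varphi_\ell$.

In the sum in (c), the terms with $j\le\ell^{1/4}$ add up to at most $C\ell^{-1/2}\ell^{7/16}$. For larger $j$ we use $(1+j)^{3/4}\le C\ell^{-1/16}j$ and $\sup_{[j,j+1]}\bar v_\ell\le e^{2\theta}\int_{j-1}^j\bar v_\ell$. The latter holds because $e^{-\theta z}\bar v_\ell(z)$ is non-increasing.
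\end{proof}

\begin{prop}\label{p:tail}
There is $T_0$ such that
\begin{equation}\label{e:apriori}
w_T(y,\eta)\le CK(\eta)(1+y^+)\qquad\text{for }T\ge T_0,\ y\in\R,\ \eta\in\mathcal S\;.
\end{equation}
The limit $A:=\lim_{\ell\to\infty}A_\ell$ exists in $(0,\infty)$, and for every $\eta$
\[
\err(y,\eta):=\limsup_{T\to\infty}\sup_{|y'-y|<1}|w_T(y',\eta)-Ay^+|=o(y)\quad\text{as }y\to\infty\;.
\]
\end{prop}
\begin{proof}
For $y<0$, \eqref{e:apriori} follows from $u\le1$. Let $y\ge0$, and let $T$ be an integer until Step 4. Fix $\eta$ and put
\[
\overline A:=\limsup_{y\to\infty}\limsup_{T\to\infty}\frac{w_T(y,\eta)}y,\qquad\underline A:=\liminf_{y\to\infty}\liminf_{T\to\infty}\frac{w_T(y,\eta)}y\;.
\]

\underline{Step 1: a stopping rule.} Let $\ell$ be so large that $g(t)\le ct$ for $t\ge\ell$, and let $\gamma:=\inf\{t:Z_t<f(t)\}$. Then $\gamma\wedge n\le\zeta$, and \eqref{e:w} yields
\begin{equation}\label{e:up}
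w_T(y,\eta)\le K(\eta)\EQ[e^{\theta f(\gamma)};\gamma<n]+T^{3/2}\EQ_\eta[v_\ell(Z_n-a,J_n);\Gamma^-]\;.
\end{equation}
By \eqref{e:ballot} and Lemma \ref{l:curves}(a), for every $1\le\ell\le T/2$,
\begin{equation}\label{e:minus}
T^{3/2}\Q(\Gamma^-,\,Z_n-a\in[z,z+1])\le Cg(\ell)^3(1+y)(1+z^+)\;.
\end{equation}
Consider an integer $k<n$ with $f(k+1)>0$. Then $j:=T-k$ lies in $(\ell,T/2]$. On $\{k<\gamma\le k+1\}$ the event $\Gamma^-$ occurs with $j$ in place of $\ell$, and $-g(j)\le Z_k-a\le\omega_k$. By \eqref{e:minus} this has probability at most $C(1+y)g(j)^4T^{-3/2}$. On the same event, $e^{\theta f(\gamma)}\le T^{3/2}j^{-\theta N}$. Summing over $j$, we see that the first term in \eqref{e:up} is at most $K(\eta)(1+C(1+y)/\ell)$.

For one fixed $\ell$, Lemma \ref{l:final}(a) and \eqref{e:minus} bound the second term by $CK(\eta)(1+y)$. This proves \eqref{e:apriori}. As $T\to\infty$, Lemma \ref{l:final}(b) allows us to replace $v_\ell(\cdot,J_n)$ by $\bar v_\ell$ in that term. Applying Lemma \ref{l:flat} on $\Gamma^0$ and Lemma \ref{l:curves}(a) on $\Gamma^-\setminus\Gamma^0$, we obtain
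\begin{equation}\label{e:Aup}
\overline A\le A_\ell+C\Sigma_\ell+C_\eta/\ell\;.
\end{equation}

\underline{Step 2: a martingale below the cost.} Define
\begin{align*}
H&:=\big\{h(J_t)\le e^{\theta g(d(t))/2}\text{ for all }t\le n,\ K(J_n)\le e^{\theta g(\ell)/4}\big\},\\
\xi&:=T^{3/2}v_\ell(Z_n-a,J_n)\one_{\{0\le Z_n-a\le\ell\}}\one_{\Gamma^+\cap H}\;.
\end{align*}
Then $\xi\le T^{3/2}e^{\theta g(\ell)/4}$. By (A2), Markov's inequality on unit time intervals and the choice of $N$, we have $\Q_\eta(H^c)\le C_\eta\ell^{-3(1+p)/p}$. H\"older's inequality gives
\begin{equation}\label{e:H}
\EQ_\eta[K(J_n);H^c]\le C_\eta\ell^{-3}\;.
\end{equation}
We claim that, for large $\ell$ and every stopping time $\tau$,
\begin{equation}\label{e:dual}
\EQ_\eta[\xi\mid\mathcal F_\tau]\le e^{\theta Z_\tau}G_\tau\qquad\text{on }\{\tau<n\}\;.
\end{equation}
The left-hand side vanishes unless the path constraints in $\Gamma^+$ and $H$ hold at time $\tau$, so assume that they do. If $\tau>n/2$, the right-hand side is at least $T^{3/2}e^{\theta g(\ell)/2}\ge\xi$. If $\tau\le n/2$, we apply \eqref{e:ballot} from time $\lceil\tau\rceil$ on and bound the left-hand side by $Ce^{\theta g(\ell)/4}\ell^2(1+Z_\tau)$. Since $Z_\tau\ge g(d(\tau))\ge g(\ell)$, the right-hand side is at least
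\[
e^{\theta Z_\tau/2}\ge e^{\theta g(\ell)/4}\,\ell^3\,e^{\theta Z_\tau/8}\;.
\]
This proves \eqref{e:dual}.

As $\xi$ does not exceed the terminal cost in \eqref{e:w}, it follows that $w_T(y,\eta)\ge\EQ_\eta[\xi]$. By independence,
\[
\EQ_\eta[\xi]=T^{3/2}\EQ[F_n(Z_n-a);\Gamma^+],\qquad F_n(z):=\one_{[0,\ell]}(z)\,\EQ_\eta[v_\ell(z,J_n);H]\;.
\]
Lemma \ref{l:final}(b) and \eqref{e:H} show $F_n\ge\bar v_\ell-C_\eta\ell^{-3}-o(1)$ on $[0,\ell]$. Also, $\Gamma^+\subseteq\Gamma^0$ and $\int_\ell^\infty\bar v_\ell\hat R\le C/\ell$. Lemmas \ref{l:flat} and \ref{l:curves}(b) therefore give
\begin{equation}\label{e:Alow}
\underline A\ge A_\ell-C\Sigma_\ell-C_\eta/\ell\;.
\end{equation}

\underline{Step 3: the constant.} We know $\overline A<\infty$ from \eqref{e:apriori}. By \eqref{e:Alow} and Lemma \ref{l:final}(c), the sequence $A_\ell$ is bounded and $\Sigma_\ell\to0$. Together with \eqref{e:Aup} we get
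\[
\limsup_{\ell\to\infty}A_\ell\le\underline A\le\overline A\le\liminf_{\ell\to\infty}A_\ell\;.
\]
So all four numbers equal some $A$, which does not depend on $\eta$.

To see that $A>0$, fix a large $\ell$, so that $\Q_\eta(H)\ge1/2$. For $z\in[0,\ell]$ we have $v_\ell(z,\cdot)\ge u(\ell,c\ell+\ell,\cdot)/h$. This function is strictly positive because $L_\ell$ is unbounded below. Choose $\eps>0$ such that it exceeds $\eps$ on a set of $\pi$-measure greater than $3/4$. Then $F_n\ge\eps/4$ on $[0,\ell]$ for large $n$. Lemmas \ref{l:flat} and \ref{l:curves}(b) yield
\[
\underline A\ge\frac\eps4\big(\ell^2/C-Cg(\ell)^3\ell^{7/4}\big)>0\;.
\]

\underline{Step 4: real horizons.} A change of the time unit preserves the assumptions and shifts $m$ by a constant. Hence, for every $q\in\N$, we also have $\underline A=\overline A$ along $T\in\N/q$. The common value is $A$ because $\N\subseteq\N/q$. If $T_-\le T\le T_+$ are neighbouring large points of $\N/q$, the monotonicity of $u$ gives
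\[
e^{-\theta c/q}w_{T_-}(y+c/q,\eta)\le w_T(y,\eta)\le e^{\theta c/q}w_{T_+}(y-c/q,\eta)\;.
\]
Taking $q=1$ extends \eqref{e:apriori} to real $T$, and letting $q\to\infty$ extends $\underline A=\overline A=A$. Uniformity in $y'$ follows in the same way from a grid of mesh $1/q$ in $y$.
\end{proof}

\subsection{Convergence to a travelling wave}
\begin{thm}\label{t:wave}
Assume (A1)--(A3). For every $\eta\in\mathcal S$, as $T\to\infty$,
\[
u(T,m(T)+y,\eta)\to U(y,\eta)\quad\text{and}\quad V(T,m(T)+y,\eta)\to\int_y^\infty U(z,\eta)\md z
\]
uniformly for $y$ bounded below, where
\begin{equation}\label{e:U}
U(y,\eta)=\lim_{k\to\infty}\inf_\tau\E_\eta\big[D_\tau\one_{\{\tau<k\}}+Ae^{-\theta y}D_kh(J_k)S_k^+e^{-\theta S_k}\one_{\{\tau\ge k\}}\big]\;.
\end{equation}
The profile $U$ is positive, it is concave and non-decreasing as a function of $e^{-\theta y}$, and $U(y,\eta)\sim Ah(\eta)ye^{-\theta y}$ as $y\to\infty$.

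For fixed $x\ge0$, the value $V(T,x,\eta)$ is of exact order $T$. In particular, every admissible strategy has infinite cost on the infinite horizon.
\end{thm}
\begin{proof}
Fix $y$, $\eta$, $k\in\N$ and $B>|y|$. For an $\mathcal F_k$-measurable $\xi\ge0$ let
\[
\Phi_k(\xi):=\inf_\tau\EQ_\eta\big[e^{\theta Z_\tau}G_\tau\one_{\{\tau<k\}}+\xi\one_{\{\tau\ge k\}}\big]\;.
\]
By \eqref{e:dpp}, $w_T(y,\eta)$ is the same infimum, restricted to $\tau\le\zeta$, with the terminal cost
\[
\xi_T:=e^{\theta\Delta_T}w_{T-k}(Z_k-\Delta_T,J_k),\qquad\Delta_T:=\tfrac3{2\theta}\log\tfrac T{T-k}\to0\;.
\]
Let $\gamma:=\inf\{t:Z_t<-B\}$. For large $T$ we have $\gamma\wedge k\le\zeta$. In both problems, replacing $\tau$ by $\tau\wedge\gamma\wedge k$ raises the cost by at most $K(\eta)e^{-\theta B}$. Hence,
\[
|w_T(y,\eta)-\Phi_k(AS_k^+)|\le K(\eta)e^{-\theta B}+\EQ_\eta\big[|\xi_T-AS_k^+|;\gamma\ge k\big]\;.
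\]
By \eqref{e:apriori} and Fatou's lemma, the upper limit of the last term as $T\to\infty$ is at most $\EQ_\eta[\err(Z_k,J_k)+A|y|;\gamma\ge k]$.

For $z_0\ge1$ put $\chi_{z_0}(\eta):=\sup_{z\ge z_0}\err(z,\eta)/z$. By Proposition \ref{p:tail}, $\chi_{z_0}\le C(1+K)$ and $\chi_{z_0}\downarrow0$ pointwise as $z_0\to\infty$. By independence, the last expectation is at most
\[
C_\eta(z_0+|y|)\,\Q(\gamma\ge k)+\EQ[Z_k^+;\gamma\ge k]\;\EQ_\eta[\chi_{z_0}(J_k)]\;.
\]
Let $k\to\infty$. Then $\Q(\gamma\ge k)\to0$, and $\EQ_\eta[\chi_{z_0}(J_k)]\to\int\chi_{z_0}\md\pi$ by (A2). The factor $\EQ[Z_k^+;\gamma\ge k]$ stays bounded, by optional stopping for the centred walk $(Z_j)_{j\in\N}$, whose overshoot below $-B$ is integrable. Letting $z_0\to\infty$ and then $B\to\infty$, we find
\[
\lim_{k\to\infty}\limsup_{T\to\infty}|w_T(y,\eta)-\Phi_k(AS_k^+)|=0\;.
\]
Thus, $\lim_Tw_T(y,\eta)$ and $\lim_k\Phi_k(AS_k^+)$ exist and agree. By \eqref{e:tilt} this is \eqref{e:U}.

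Formula \eqref{e:U} exhibits $U$ as a limit of infima of non-decreasing affine functions of $e^{-\theta y}$. This gives monotonicity and concavity, and hence continuity. Proposition \ref{p:tail} gives the tail, and therefore positivity. The convergence is uniform because the functions are monotone and the limit is continuous and vanishes at $+\infty$. The limit of $V$ follows from Proposition \ref{p:layers} and \eqref{e:apriori}. Finally, for large $T$,
\[
(m(T)-x)\,u(T,m(T),\eta)\le V(T,x,\eta)\le m(T)+C_\eta\;.\qedhere
\]
\end{proof}

We write $\beta(\eta):=\sup\{y:U(y,\eta)=1\}\in[-\infty,\infty)$ and $U(-\infty,\eta):=\lim_{y\to-\infty}U(y,\eta)$.

\begin{cor}\label{c:mart}
For $y\in[-\infty,\infty)$, the process $D_tU(y+S_t,J_t)$ is a right-continuous $\PP_\eta$-submartingale. It is a martingale up to the first time at which $U(y+S_t,J_t)=1$. Moreover, $\beta(\eta)>-\infty$ for some $\eta$.
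\end{cor}
\begin{proof}
Dominated convergence in \eqref{e:dpp} gives, for all $k\ge0$,
\[
U(y,\eta)=\inf_\tau\E_\eta\big[D_\tau\one_{\{\tau<k\}}+D_kU(y+S_k,J_k)\one_{\{\tau\ge k\}}\big]\;,
\]
first for finite $y$ and then for $y=-\infty$. The first two claims now follow from the facts on optimal stopping recalled in Section 2. If $\beta\equiv-\infty$, the process is a martingale for every finite $y$. Letting $y\to-\infty$, we get
\[
U(-\infty,\eta)=e^{-\rho t}h(\eta)\,\hat\E_\eta[G_tU(-\infty,J_t)]\;.
\]
By (A2) and $\rho<0$ the right-hand side tends to infinity, a contradiction.
\end{proof}

\subsection{The optimal barrier}
Theorem \ref{t:wave} gives $\limsup_T(b(T,\eta)-m(T))\le\beta(\eta)$. For the opposite inequality we have to show that $u$ actually equals $1$ behind the front. We do this for two classes of models.
\begin{itemize}
\item[(MC)] $J$ is an irreducible finite Markov chain with switching intensities $\lambda_{ij}$ and interest rates $\delta_i$.
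\item[(DF)] $J=r$ is a recurrent diffusion $\md r_t=\alpha(r_t)\md t+\nu(r_t)\md W_t$ on $(l,\infty)$, $-\infty\le l<0$, with locally Lipschitz coefficients and $\nu>0$.
\end{itemize}
In case (DF), pathwise comparison shows that $u$, $U$ and $\beta$ are non-increasing in $\eta$. Let
\[
\psi(\eta):=\inf\{\E_\eta[D_\tau]:\tau\text{ a bounded stopping time of }J\}
\]
be the value of a unit debt whose repayment date is chosen by the debtor. Define
\begin{align*}
\mathcal S^*&:=\Big\{i:\psi(i)=1,\ \delta_i+\sum_{j\ne i}\lambda_{ij}(1-\psi(j))<0\Big\}&&\text{in case (MC)},\\
\mathcal S^*&:=(l,r^*),\quad r^*:=\sup\{\eta:\psi(\eta)=1\}&&\text{in case (DF)}.
\end{align*}
Neither $\psi$ nor $\mathcal S^*$ depends on the surplus process.

\begin{lem}\label{l:psi}
In both cases $U(-\infty,\cdot)=\psi$. In case (DF), $r^*\in(l,0]$.
\end{lem}
\begin{proof}
Write $\bar\psi:=U(-\infty,\cdot)$. The submartingale property gives $\bar\psi\le\psi$. By Corollary \ref{c:mart} the set $\{\bar\psi=1\}$ is non-empty. In case (DF) it is an interval with left end $l$. Its right end is at most $0$, since $\psi(\eta)<1$ for $\eta>0$. In both cases its hitting time $\gamma$ is finite, and the martingale property gives $\E_\eta[D_\gamma]\le\bar\psi(\eta)$.

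The states with $\bar\psi<1$ and a negative rate form a finite set in case (MC) and a relatively compact one in case (DF). On this set the rate is bounded and $\E_\eta[D_\gamma;\gamma\le1]$ is bounded away from zero. By the Markov property,
\[
\E_\eta\Big[\sup_{t\le\gamma}D_t\Big]\le1+\E_\eta\Big[\int_0^\gamma D_tr_t^-\md t\Big]\le1+C\int_0^\infty\E_\eta[D_\gamma;t<\gamma\le t+1]\md t<\infty\;.
\]
Hence, $\psi(\eta)\le\lim_{t\to\infty}\E_\eta[D_{\gamma\wedge t}]=\E_\eta[D_\gamma]\le\bar\psi(\eta)$.
\end{proof}

In case (MC) put $\hat\delta_i(y):=\delta_i+\sum_{j\ne i}\lambda_{ij}(1-U(y,j))$. This function is non-decreasing in $y$.

\begin{lem}\label{l:contact}
Fix $\eta\in\mathcal S$ and $\eps,q>0$. There is $\eps'>0$ with the following property. If $y\in\R$ and $y':=y+(1+c)\eps$ satisfy
\begin{align*}
&\hat\delta_\eta(y')\le-q\quad\text{and}\quad U(y',\eta)>1-\eps'&&\text{in case (MC)},\\
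&\eta+\eps\le-q\quad\text{and}\quad U(y',\eta+\eps)>1-\eps'&&\text{in case (DF)},
\end{align*}
then $u(T,m(T)+y,\eta)=1$ for all large $T$.
\end{lem}
\begin{proof}
Let $x:=m(T)+y$. Let $\gamma$ be the first time at which $t\ge\eps$, $L_t\ge\eps$ or, in case (DF), $r_t\ge\eta+\eps$. Let $\tau$ be the minimum of $\tau^x$, $\gamma$ and, in case (MC), the first switching time. Write $u_t:=u(T-t,X_t,J_t)$, read as $1$ at ruin. The martingale property yields
\begin{equation}\label{e:gap}
1-u(T,x,\eta)=\E_\eta\Big[\int_0^\tau D_tr_t\md t+D_\tau(1-u_\tau)\Big]\;.
\end{equation}
Since $L$ has no upward jumps, $X_t\le m(T-\eps)+y'$ for $t\le\tau$. So, for each state $j$,
\[
u(T-t,X_t,j)\ge u(T-\eps,m(T-\eps)+y',j)=U(y',j)+o(1)\;.
\]
If $\tau=\tau^x$, then $u_\tau=1$. If $\tau=\gamma$, then $1-u_\tau\le\eps'$ for large $T$. In case (MC), the compensation formula turns the contribution of a switch at time $\tau$ into
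\[
\E_\eta\Big[\int_0^\tau D_t\sum_{j\ne\eta}\lambda_{\eta j}\big(1-u(T-t,X_t,j)\big)\md t\Big]\;.
\]
The total coefficient of $D_t\md t$ in \eqref{e:gap} is thus at most $-q+o(1)$ in case (MC), and it is $r_t\le-q$ in case (DF). Put $I:=\E_\eta[\int_0^\tau D_t(1+|r_t|)\md t]$, which is finite. There is $q'>0$, not depending on $y$, such that for large $T$
\[
1-u(T,x,\eta)\le-q'I+\eps'\,\E_\eta[D_\tau;\tau=\gamma]\;.
\]
Take a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[\eps,\infty)$. Apply Dynkin's formula to $D_t(\chi(t)+\chi(L_t)+\chi(r_t-\eta))$, omitting the last summand in case (MC). It gives $\E_\eta[D_\tau;\tau=\gamma]\le C_{\eta,\eps}I$. The choice $\eps':=q'/C_{\eta,\eps}$ proves the claim.
\end{proof}

We can now prove our main result.

\begin{thm}\label{t:barrier}
Assume (A1)--(A3) and either (MC) or (DF). Then $\mathcal S^*\ne\emptyset$, and the following holds for every $x\ge0$ as $T\to\infty$.
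\begin{itemize}
\item[(a)] If $\eta\in\mathcal S^*$, then $\beta(\eta)$ is finite and
\begin{align*}
b(T,\eta)&=cT-\frac3{2\theta}\log T+\beta(\eta)+o(1),\\
V(T,x,\eta)&=cT-\frac3{2\theta}\log T+\beta(\eta)-x+\int_{\beta(\eta)}^\infty U(y,\eta)\md y+o(1)\;.
\end{align*}
\item[(b)] If $\psi(\eta)<1$, then $\sup_Tb(T,\eta)<\infty$.
\item[(c)] For every $\eta$ we have $V(T,x,\eta)/T\to c\,\psi(\eta)>0$.
\end{itemize}
\end{thm}
\begin{proof}
For a bounded stopping time $\tau$ we have $\sup_Tu(T,z,\eta)\le\E_\eta[D_{\tau\wedge\zeta_z}]$, which tends to $\E_\eta[D_\tau]$ as $z\to\infty$. Thus $\limsup_{z\to\infty}\sup_Tu(T,z,\eta)\le\psi(\eta)$. This gives (b) and, with Theorem \ref{t:wave}, the upper bound in (c). The lower bound follows from Lemma \ref{l:psi} and
\[
V(T,x,\eta)\ge(m(T)+y-x)\,u(T,m(T)+y,\eta)\;.
\]
In (a), the expansion of $V$ follows from that of $b$, Proposition \ref{p:layers} and Theorem \ref{t:wave}.

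Let $\eta\in\mathcal S^*$. By Lemma \ref{l:psi} there are $\eps$ and $q$ for which the conditions of Lemma \ref{l:contact} hold for all sufficiently negative $y$. Hence, $\beta(\eta)>-\infty$. It remains to show that $\mathcal S^*\neq\emptyset$ and
\begin{equation}\label{e:liminf}
\liminf_{T\to\infty}\big(b(T,\eta)-m(T)\big)\ge\beta(\eta)\;.
\end{equation}

\underline{Case (MC).} Let $\gamma$ be the first switching time. For suitable $t$, the variable $S_t$ exceeds any given level with positive probability. Indeed, this is true under the equivalent measure $\Q$ by the central limit theorem.

We first show that $U(\cdot,j)$ is strictly decreasing wherever it is below $1$. Otherwise, by concavity, it is constant on some $(-\infty,y_1]$ and below $1$ everywhere. Then Corollary \ref{c:mart}, applied at $\gamma\wedge t$, gives for $y<y_1$
\[
0=U(y,j)-U(y_1,j)\ge\E_j\big[D_t\big(U(y+S_t,j)-U(y_1+S_t,j)\big);\gamma>t\big]\;.
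\]
This is impossible for suitable $t$, because concavity and the tail of $U$ make $U(\cdot,j)$ strictly decreasing for large arguments.

Now let $i$ be any state with $\beta(i)>-\infty$, and let $y<\beta(i)$. The submartingale property gives
\[
1\le\E_i[D_{\gamma\wedge t}]-\E_i\big[D_{\gamma\wedge t}\big(1-U(y+S_{\gamma\wedge t},J_{\gamma\wedge t})\big)\big]\;.
\]
For suitable $t$ the last expectation is positive, so $\delta_i<0$. As $t\downarrow0$, the right-hand side is at most $1-t\hat\delta_i(y)+o(t)$, so $\hat\delta_i\le0$ on $(-\infty,\beta(i))$.

If $\hat\delta_i(y)=0$, then $U(y,j)<1$ for some $j$ with $\lambda_{ij}>0$. By strict monotonicity, $\hat\delta_i$ would be positive to the right of $y$, which is excluded. Therefore $\hat\delta_i<0$ on $(-\infty,\beta(i))$. This shows $i\in\mathcal S^*$, so $\mathcal S^*\ne\emptyset$ by Corollary \ref{c:mart}. Lemma \ref{l:contact} with small $\eps$ now yields \eqref{e:liminf}.

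\underline{Case (DF).} Here $\mathcal S^*\ne\emptyset$ by Lemma \ref{l:psi}. Lemma \ref{l:contact} with small $\eps$ gives \eqref{e:liminf} with the right limit $\beta(\eta+)$ in place of $\beta(\eta)$. Assume by contradiction that $\beta(\eta+)<\beta(\eta)$. Choose $y<y_1$ and $\eps>0$ with
\[
\beta(\eta+)<y-\eps,\qquad y_1+\eps<\beta(\eta),\qquad\eta+\eps<r^*\;.
\]
Up to the stopping times used below the rate is negative, so $D\ge1$.

First start in $(y_1+\eps,\eta)$, where $U=1$. For small $\Delta>0$ let $\gamma$ be the minimum of $1$ and the exit time of $r$ from $(\eta-\Delta,\eta+\Delta)$. The submartingale property gives
\[
\big(1-U(y_1,\eta+\Delta)\big)\,\PP_\eta(r_\gamma=\eta+\Delta,\ S_\gamma\ge-\eps)\le\E_\eta[D_\gamma]-1=O(\Delta^2)\;.
\]
The probability tends to $1/2$ as $\Delta\downarrow0$. Hence, $1-U(y_1,\eta+\Delta)=O(\Delta^2)$.

Next start the rate in $\eta+\Delta$. Fix $t_0>0$ with $\PP(\sup_{t\le t_0}|S_t|<\eps)>0$. Stop at $t_0$, or earlier if $S$ leaves $(-\eps,\eps)$ or $r$ leaves $(\eta,\eta+\eps)$. Before this time $y+S_t>\beta(r_t)$, so the processes of Corollary \ref{c:mart} for $y$ and $y_1$ are martingales. Thus, $U(y,\eta+\Delta)-U(y_1,\eta+\Delta)$ is at least the product of
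\[
\min_{|s|\le\eps}\big(U(y+s,\eta+\eps)-U(y_1+s,\eta+\eps)\big),\qquad\PP\Big(\sup_{t\le t_0}|S_t|<\eps\Big)
\]
and the probability that $r$ reaches $\eta+\eps$ before $\eta$ and before time $t_0$. The minimum is positive: $U(\cdot,\eta+\eps)$ is concave in $e^{-\theta y}$ with supremum $\psi(\eta+\eps)=1$, and hence strictly monotone where it is below $1$. By the parabolic Hopf lemma, the last probability is at least a positive multiple of $\Delta$. So $1-U(y_1,\eta+\Delta)$ is at least a positive multiple of $\Delta$, a contradiction.
\end{proof}

Parts (a) and (b) leave out only borderline states. These are $\eta=r^*$ in case (DF), and in case (MC) the states with $\psi(i)=1$ for which the inequality defining $\mathcal S^*$ is an equality.

\begin{ex}
Let $L$ be a Brownian motion with drift $\mu>0$ and volatility $\sigma$. Then $\min\kappa=-\mu^2/(2\sigma^2)$, and for $\rho<0$
\[
\theta=\sqrt{2|\rho|}/\sigma,\qquad c=\sigma\sqrt{2|\rho|}-\mu\;.
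\]
By Proposition \ref{p:bounded} and Theorem \ref{t:wave}, the infinite-horizon problem has a finite value if and only if $\rho\ge-\mu^2/(2\sigma^2)$. Below the threshold, the first-passage density of Brownian motion shows that $V^0(T,x,\eta)$ is at least a multiple of $T^{-3/2}\exp\{(|\rho|-\mu^2/(2\sigma^2))T\}$. So the minimal-amount strategy has exponentially growing cost, whereas the optimal cost grows linearly.

In the two-state model of \cite{ek} with $\lambda_1,\lambda_2>0$, the yield $\rho$ is the smaller root of
\[
(\lambda_1+\delta_1-\rho)(\lambda_2+\delta_2-\rho)=\lambda_1\lambda_2\;.
\]
Below the threshold, $\mathcal S^*=\{1\}$ and $\psi(2)=\lambda_2/(\lambda_2+\delta_2)$. The numerical example in the arXiv version of \cite{ek} has $\delta_1=-0.56$, $\delta_2=0.1$, $\lambda_1=0.57$, $\mu=0.05$, $\sigma=0.45$ and $\lambda_2=0$, and its optimal barrier is finite. If the negative rate can return, with intensity $\lambda_2=0.01$, then $\rho\approx-0.0306$ lies below the threshold $-0.0062$. Theorem \ref{t:barrier}(a) then holds in state $1$ with $c\approx0.0612$ and $3/(2\theta)\approx2.73$.

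In the Vasicek model, $c>0$ means $\bar r<\nu^2/(2\alpha^2)-\mu^2/(2\sigma^2)$, which is possible for a positive mean rate $\bar r$. The optimal reserve is then of order $T$ for short rates below $r^*$, and bounded in $T$ for short rates above $r^*$.

Finally, consider the Cram\'er--Lundberg model with premium rate $\mu_0$, claim intensity $\lambda$ and exponential claims of mean $1$. For $\rho<0$ one finds
\[
\theta=\frac{\sqrt{|\rho|}}{\sqrt\lambda+\sqrt{|\rho|}},\qquad c=\big(\sqrt\lambda+\sqrt{|\rho|}\big)^2-\mu_0\;.
\]
\end{ex}

\appendix
\section{Appendix}
Here we estimate the events of Notation \ref{n:events}. Under $\Q$, the sequence $(S_k)_{k\in\N}$ is a centred non-lattice random walk with finite variance. We use three facts on such walks from A\"id\'ekon \cite[(2.9), (2.13) and Lemma 2.3]{aid}, numbered as in the arXiv version.

First, for $y,s,z\ge0$ and integers $k\ge0$,
\begin{equation}\label{e:ballot}
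\Q\Big(\min_{j\le k}Z_j\ge0,\ \min_{3k/4\le j\le k}Z_j\ge s,\ Z_k-s\in[z,z+1]\Big)\le\frac{C(1+y)(1+z)}{(1+k)^{3/2}}\;.
\end{equation}
Second, the renewal function $R_+(y):=\sum_{j\ge0}\Q(-y\le S_j<\min_{i<j}S_i)$ and its analogue $R_-$ for $-S$ are asymptotic to positive multiples of $y$.

Third, let $F\ge0$ be locally Riemann integrable with exponential decay, and let $\alpha_k$ stay in a compact subset of $(0,1)$. Then, with a constant $C_0>0$ depending only on the walk,
\begin{equation}\label{e:aid}
k^{3/2}\,\EQ\Big[F(S_k-s);\min_{j\le k}S_j\ge0,\ \min_{\alpha_kk\le j\le k}S_j\ge s\Big]\to C_0\int_0^\infty F(z)R_-(z)\md z
\end{equation}
uniformly in $s\in[0,s_k]$, whenever $s_k=o(\sqrt k)$.

\begin{lem}\label{l:flat}
There are functions $R$ and $\hat R$ with $R(y)/y\to1$ and $(1+z)/C\le\hat R(z)\le C(1+z)$ such that, for fixed $\ell$, $y\ge0$ and $F$ as above,
\[
\lim_{T\to\infty}T^{3/2}\,\EQ[F(Z_n-a);\Gamma^0]=R(y)\int_0^\infty F(z)\hat R(z)\md z\;.
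\]
\end{lem}
\begin{proof}
Let $T$ be so large that $a\ge y$. Decompose according to the first time $j$ at which $(Z_k)_{k\le n/2}$ attains its minimum. For fixed $j$, \eqref{e:aid} applies to the walk after time $j$, with $s=a-Z_j$. By \eqref{e:ballot}, the expectation over that walk is at most $C_FT^{-3/2}$, uniformly in $j\le n/2$. Dominated convergence in $j$ gives the limit $C_0R_+(y)\int FR_-$. It remains to normalise $R_+$.
\end{proof}

The last lemma is a version of entropic repulsion, compare \cite{br,aid,bdz}.

\begin{lem}\label{l:curves}
Let $y\ge0$ and $\Pi_z:=\{Z_n-a\in[z,z+1]\}$. Uniformly in $T\ge8$ and $1\le\ell\le T/2$,
\begin{itemize}
\item[(a)] $T^{3/2}\Q(\Pi_z\cap\Gamma^-\setminus\Gamma^0)\le Cg(\ell)^3(1+y)(1+z^+)^{3/4}$ for $z\in\R$;
\item[(b)] $T^{3/2}\Q(\Pi_z\cap\Gamma^0\setminus\Gamma^+)\le Cg(\ell)^3\big[(1+y)(1+z)^{3/4}+(1+y)^{3/4}(1+z)\big]$ for $z\ge0$.
\end{itemize}
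\end{lem}
\begin{proof}
We use that a probability bounded by $s$ is also bounded by $s^{3/4}$, and that
\begin{equation}\label{e:sum}
\sum_{j\ge0}g(\ell+j)^3(1+j)^{-9/8}\le Cg(\ell)^3\;.
\end{equation}

(a) On $\Gamma^-\setminus\Gamma^0$, the minimum of $(Z_i)_{n/2<i\le n}$ is attained at some $k$ and lies in $[f(k),a)$. Cover this interval by at most $Cg(T-k)$ intervals $[s,s+1]$ with $f(k)\le s\le a$.

For given $k$ and $s$, the conditions on the path up to time $k$ have probability at most $C(1+y)g(T-k)T^{-3/2}$. For $k>3n/4$ this is \eqref{e:ballot} with the level $s$. For $k\le3n/4$ it is \eqref{e:ballot} with the level $0$, because then $s\le a\le g(T-k)$.

During the remaining $j=n-k$ steps the walk stays above $s$ and ends in $a+[z,z+1]$. By \eqref{e:ballot} this has conditional probability at most
\[
C\big[(z^++g(\ell+j))(1+j)^{-3/2}\big]^{3/4}\;.
\]
Summing over $s$ and $k$ and using \eqref{e:sum} gives (a).

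(b) Suppose that the constraint in $\Gamma^+$ fails somewhere in $[k,k+1]$, $k<n$. Put $s_k:=a\one_{\{k>3n/4\}}$ and $\Lambda_k:=3g(d(k))+\omega_k$. For $n/4\le k\le3n/4$ we have $a\le g(d(k))$. Therefore, on $\Gamma^0$, both $Z_k$ and $Z_{k+1}$ lie in $[s_k,s_k+\Lambda_k]$, whatever the value of $k$.

Condition on the increments of $S$ over $[k,k+1]$. By \eqref{e:ballot}, the conditions up to time $k$ and those from time $k+1$ on have probabilities at most
\[
C(1+y)\Lambda_k^2(1+k)^{-3/2}\qquad\text{and}\qquad C\Lambda_k(1+z)(n-k)^{-3/2}
\]
respectively. The second bound is uniform in the position $Z_{k+1}$. Raise the first bound to the power $3/4$ if $k\le n/2$, and the second one if $k>n/2$. Since $\EQ[\Lambda_k^3]\le Cg(d(k))^3$, summing the products over $k$ and using \eqref{e:sum} gives (b).
\end{proof}

\end{document}
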